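# Nearly Tight Bounds on the Size of Verification Conditions without Auxiliary Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** A verification condition generator (VCGen) turns an annotated program into a logical formula. Blatter, Kosmatov, Prevosto and Le Gall verify relational properties with an optimized VCGen presented as producing formulas of linear size. Written without sharing, however, the part that checks assertions and callee preconditions is quadratic. We study how far it can be reduced by formulas that combine guards, assumed facts and proof obligations with $\land,\lor,\Rightarrow,\neg$ and use no auxiliary variables. For their language, whose conditionals are deterministic, we give an equivalent VCGen of size $O(n\log n)$ that states each obligation once. We prove that size $\Omega(n\log n/\log\log n)$ is necessary in the worst case, and size $\Omega(n\log n)$ if each obligation is stated a bounded number of times. With demonic choice, the quadratic bound of Flanagan and Saxe is optimal if each obligation is stated once. If obligations may be repeated and assumed facts occur only as hypotheses, the optimal size is $n\,2^{\sqrt{2\log_2 n}}$, up to a factor $O(\sqrt{\log n})$ in either direction.

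## 1 Introduction

A deductive verifier must check that each assertion and each callee precondition holds whenever control reaches it. Doing this path by path gives formulas of exponential size. Flanagan and Saxe [8] avoid the explosion by describing all paths through a command in one formula. Blatter et al. [3] formalize this optimization for a language $\mathcal L$ with procedures and pointers, and build a modular method for relational properties on it. Their VCGen has two main parts: $\mathcal T_c$ checks the postcondition, and $\mathcal T_a$ checks the obligations met on the way.

*Motivation.* The optimized VCGen is introduced in [3, Sect. 5] as returning formulas of linear size. This is true of $\mathcal T_c$. In contrast, $\mathcal T_a$ copies a description of $c_0$ at every sequence $c_0;c_1$.

*Example 1 (nested calls).* Let $c_0$ be a procedure call, and for $x\ge1$ let

$$c_x\triangleq\mathbf{if}\ g_x\ \mathbf{then}\ \{c_{x-1}\}\ \mathbf{else}\ \{\mathbf{call}(y'_x)\};\ \mathbf{call}(y_x).$$

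To check the precondition of $y_x$, function $\mathcal T_a$ writes down the effect of all of $c_{x-1}$. Its output on $c_m$ therefore has size $\Theta(m^2)$. Reassociating sequences does not help, because conditionals separate them. ∎

The copies can be avoided by sharing subformulas, or by naming them with auxiliary variables [1]. The generator of [3] uses no such names. We ask whether a better arrangement of its formulas can make them linear.

*Approach.* We abstract a program to a *skeleton*, whose guards, obligations and assumed facts (called *effects*) are propositional variables. The question then concerns the formula size of an explicit Boolean function. The upper bounds cut the program into pieces of balanced size. The lower bounds show that certain occurrences of a variable become useless in some contexts, so that further occurrences must exist.

*Contributions.* The following table gives the worst-case size for programs with $n$ elementary steps. Logarithms are in base 2. The best earlier upper bound that we know is $O(n^2)$ in both columns.

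| | Deterministic, as in $\mathcal L$ | With demonic choice |
|---|---|---|
| Each obligation stated once | $\Theta(n\log n)$ | $\Theta(n^2)$ |
| Repetition allowed, upper bound | $O(n\log n)$ | $O\big(n\,2^{\sqrt{2\log n}}\sqrt{\log n}\big)$ |
| Repetition allowed, lower bound | $\Omega(n\log n/\log\log n)$ | $\Omega\big(n\,2^{\sqrt{2\log n}}/\sqrt{\log n}\big)$, if effects occur only as hypotheses |

All bounds concern formulas over $\land,\lor,\Rightarrow,\neg$, without sharing or auxiliary variables. In this setting they show that:

- the VCGen of [3] can be made quasilinear without changing the meaning of its conditions, including the relational ones;
- it cannot be made linear, even with a different placement of quantifiers or with facts used in both polarities;
- the improvement relies on the determinism of conditionals, and fails for the guarded commands of [8].

*Outline.* Section 2 defines skeletons and relates them to $\mathcal L$. Section 3 gives the new generator, and Section 4 proves the lower bound for $\mathcal L$. Section 5 treats demonic choice. Section 6 discusses related work, and Section 7 concludes.

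## 2 Syntax and Semantics of Program Skeletons

### 2.1 Skeletons and Their Conditions

**Definition 1 (Skeleton).** Skeletons are given by the grammar

$$s::=[p,q]\ \mid\ s_0;s_1\ \mid\ \mathbf{if}\ g\ \mathbf{then}\ s_0\ \mathbf{else}\ s_1\ \mid\ s_0\,\Box\,s_1 .$$

A *step* $[p,q]$ has an *obligation* $p$ and an *effect* $q$, and $g$ is a *guard*. These *atoms* are pairwise distinct propositional variables. A skeleton is *deterministic* if it contains no demonic choice $\Box$.

We associate two formulas with each skeleton, writing $N_i,V_i$ for $N(s_i),V(s_i)$.

| $s$ | $N(s)$ | $V(s)$ |
|---|---|---|
| $[p,q]$ | $q$ | $p$ |
| $s_0;s_1$ | $N_0\land N_1$ | $V_0\land(N_0\Rightarrow V_1)$ |
| $\mathbf{if}\ g\ \mathbf{then}\ s_0\ \mathbf{else}\ s_1$ | $(g\Rightarrow N_0)\land(\neg g\Rightarrow N_1)$ | $(g\Rightarrow V_0)\land(\neg g\Rightarrow V_1)$ |
| $s_0\,\Box\,s_1$ | $N_0\lor N_1$ | $V_0\land V_1$ |

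For $n$ steps, $N(s)$ has size $O(n)$ and $V(s)$ has size $O(n^2)$. We put $W(s)\triangleq\neg V(s)$.

Given values for the atoms, a *run* follows the guards, takes either operand of a choice, and stops at the first step whose effect is false. A step is *reached* if some run meets it.

**Lemma 1.** *(a) $N(s)$ holds iff some run traverses $s$ without stopping. $V(s)$ holds iff every reached step has a true obligation.*

*(b) Replacing some steps $[p,q]$ by $[p,p\land q]$ preserves $V(s)$ up to equivalence.*

*Proof.* Part (a) follows by structural induction. For (b), if all reached obligations are true, the replacement changes no run. Otherwise, take a run that meets a false obligation. Its first such step is still reached after the replacement. ∎

**Definition 2 (Condition).** A *condition* for $s$ is a formula equivalent to $V(s)$, built from atoms and the constants $0,1$ with $\land,\lor,\Rightarrow,\neg$. Its *size* is its number of atom occurrences. It *uses effects only as hypotheses* if every occurrence of an effect is negative, that is, lies under an odd total number of negations and left operands of implications.

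In lower bounds, we negate a condition and push negations to the leaves. This gives a *De Morgan formula* for $W(s)$ of the same size: a binary tree of $\land$- and $\lor$-gates whose leaves are literals or constants. It is *monotone* if no variable is negated. We may also fix some atoms of a skeleton to constants, since this cannot increase the size of a condition. Given a path in a formula, a *side operand* is an operand of a gate on the path that does not itself lie on the path.

### 2.2 From Commands to Skeletons

We recall the generator of [3], with a fixed contract environment left implicit. Each command other than a sequence or a conditional has an obligation $p$ and an effect $q$. They refer to its initial state $\sigma$ and final state $\sigma'$.

| Command | $p$ | $q$ |
|---|---|---|
| $\mathbf{skip}$ | $1$ | $\sigma=\sigma'$ |
| direct or indirect assignment | $1$ | $\sigma'$ equals the updated $\sigma$ |
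| $\mathbf{assert}(P)$ | $P(\sigma)$ | $P(\sigma)\land\sigma=\sigma'$ |
| $\mathbf{call}(y)$ | $\mathrm{pre}_y(\sigma)$ | $\mathrm{pre}_y(\sigma)\land\mathrm{post}_y(\sigma,\sigma')$ |
| $\mathbf{while}\ b\ \mathbf{inv}\ P\ \mathbf{do}\ \{c\}$ | $P(\sigma)\land\Lambda$ | $P(\sigma)\land P(\sigma')\land\neg b(\sigma')$ |

Here $\Lambda$ is a closed formula that checks the loop body. It contains one instance each of $\mathcal T_a[\![c]\!]$ and $\mathcal T_c[\![c]\!]$, and a constant number of copies of $P$ and $b$.

For these commands, $\mathcal T_c$ applied to a continuation $f$ returns $f(q)$, and $\mathcal T_a$ returns $p$. For a conditional $c$ with guard $b$ and branches $c_0,c_1$, and for a sequence, the rules are:

$$\begin{aligned}
\mathcal T_c[\![c]\!](\sigma,\sigma',f)&=\mathcal T_c[\![c_0]\!]\big(\sigma,\sigma',\lambda A.\,\mathcal T_c[\![c_1]\!](\sigma,\sigma',\lambda B.\,f((b(\sigma)\Rightarrow A)\land(\neg b(\sigma)\Rightarrow B)))\big),\\
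\mathcal T_a[\![c]\!](\sigma)&=(b(\sigma)\Rightarrow\mathcal T_a[\![c_0]\!](\sigma))\land(\neg b(\sigma)\Rightarrow\mathcal T_a[\![c_1]\!](\sigma)),\\
\mathcal T_c[\![c_0;c_1]\!](\sigma,\sigma',f)&=\forall\tau.\ \mathcal T_c[\![c_0]\!]\big(\sigma,\tau,\lambda A.\,\mathcal T_c[\![c_1]\!](\tau,\sigma',\lambda B.\,f(A\land B))\big),\\
\mathcal T_a[\![c_0;c_1]\!](\sigma)&=\mathcal T_a[\![c_0]\!](\sigma)\land\forall\tau.\ \mathcal T_c[\![c_0]\!]\big(\sigma,\tau,\lambda A.\,A\Rightarrow\mathcal T_a[\![c_1]\!](\tau)\big).
\end{aligned}$$

The second rule is printed in [3] with the guard evaluated in an unbound state $\sigma'$, which we read as $\sigma$.

A command $c$ thus determines a deterministic skeleton $s_c$, in which each outermost loop is a single step. Give each sequence its own intermediate state variable, and let $\bar\tau$ list these variables. Let $\theta$ substitute for each atom the corresponding formula about states.

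**Lemma 2.** *$\mathcal T_c[\![c]\!](\sigma,\sigma',f)$ is equivalent to $\forall\bar\tau.\,f(N(s_c)\theta)$, and $\mathcal T_a[\![c]\!](\sigma)$ is equivalent to $\forall\bar\tau,\sigma'.\,V(s_c)\theta$.*

*Proof.* By structural induction. Universal quantifiers commute with conjunction, and can be moved out of the right operand of an implication. ∎

Every condition for $s_c$ therefore gives a replacement for $\mathcal T_a[\![c]\!]$. The next lemma goes in the other direction.

**Lemma 3.** *Let $c$ be built from calls to distinct procedures by sequences and conditionals. Regard its guards, preconditions and postconditions as predicate symbols. Let $\Theta$ be a sentence built from these symbols with $\land,\lor,\Rightarrow,\neg$ and arbitrary quantifiers over states. Assume that $\Theta$ has the same truth value as $\forall\sigma.\,\mathcal T_a[\![c]\!](\sigma)$ for every choice of guards and contracts. Then erasing quantifiers and arguments from $\Theta$ yields a condition for $s_c$, with preconditions as obligations and postconditions as effects.*

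*Proof.* Choose each guard, precondition and postcondition to be constantly true or constantly false. Arguments and quantifiers then have no influence. By Lemmas 2 and 1(b), the truth value of $\forall\sigma.\,\mathcal T_a[\![c]\!](\sigma)$ is that of $V(s_c)$. ∎

Lemma 3 delimits our lower bounds for $\mathcal L$. It excludes atomic formulas that do not come from the program, such as fresh Boolean variables or equations between fresh states that could imitate them.

## 3 A Balanced Verification Condition Generator

### 3.1 Generator for Deterministic Skeletons

The formula $V(s)$ is large when the syntax tree of $s$ is deep. We split the list of steps in halves instead, regardless of the syntax tree.

Number the steps $1,\dots,n$ in textual order. A conditional with guard $g$ contributes two literals, $g$ and $\neg g$. The *scope* of a literal is the interval of steps in its branch. For an interval $I$, let $E(I)$ be the set of literals whose scope contains $I$. A literal *cuts* $I$ if its scope meets $I$ without containing it.

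Obtain a formula $\nu_I$ from $N(s)$ as follows. Delete the steps outside $I$ and the branches that contain no step of $I$. Then replace each subformula $\gamma\Rightarrow A$ with $\gamma\in E(I)$ by $A$. The result contains each effect of $I$ once, each literal that cuts $I$ once, and no other atoms.

**Definition 3 (Balanced condition).** For a single step $v$, put $\Phi_{\{v\}}\triangleq p_v$. Split a longer interval $K$ into a first half $I$ and a second half $J$, whose lengths differ by at most one. Let $\gamma_I$ and $\gamma_J$ be the conjunctions of $E(I)\setminus E(K)$ and $E(J)\setminus E(K)$. Put

$$\Phi_K\triangleq(\gamma_I\Rightarrow\Phi_I)\ \land\ \big((\gamma_I\Rightarrow\nu_I)\Rightarrow(\gamma_J\Rightarrow\Phi_J)\big),$$

and $\Phi(s)\triangleq\Phi_{\{1,\dots,n\}}$.

**Theorem 1 (Upper bound).** *For a deterministic skeleton $s$ with $n$ steps, $\Phi(s)$ is a condition for $s$. It contains each obligation once, each effect at most $\lceil\log n\rceil$ times, and each guard at most $8\lceil\log n\rceil$ times.*

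*Proof.* Call step $v$ *enabled* if all literals of $E(\{v\})$ hold. The unique run visits the enabled steps in order until it stops. For an interval $I$, define two statements:

- $N_I$: all enabled steps of $I$ have true effects.
- $V_I$: an enabled step of $I$ has a true obligation whenever all earlier enabled steps of $I$ have true effects.

By Lemma 1, $V(s)$ is equivalent to $V_{\{1,\dots,n\}}$. If $K$ splits into $I$ and $J$, then $V_K$ is equivalent to $V_I\land(N_I\Rightarrow V_J)$.

We show by induction that $\Phi_K$ is equivalent to $V_K$ whenever all literals of $E(K)$ hold. This is clear for a single step. Otherwise, assume $E(K)$. If $\gamma_I$ holds, then so does $E(I)$, and $\Phi_I,\nu_I$ are equivalent to $V_I,N_I$. If $\gamma_I$ fails, no step of $I$ is enabled, so $V_I$ and $N_I$ are true. In both cases $\gamma_I\Rightarrow\Phi_I$ is equivalent to $V_I$, and $\gamma_I\Rightarrow\nu_I$ to $N_I$. Likewise, $\gamma_J\Rightarrow\Phi_J$ is equivalent to $V_J$. This completes the induction. Since branches are nonempty, $E(\{1,\dots,n\})$ is empty, and $\Phi(s)$ is a condition.

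There are $\lceil\log n\rceil$ levels of splitting, and the intervals of one level are disjoint. Obligations occur only in the base case. An effect occurs at most once per level, in some $\nu_I$. A literal is written when $K$ is split only if it cuts $K$. It is then written at most twice, since a literal of $\gamma_I$ occurs in neither $\nu_I$ nor $\gamma_J$. As its scope is an interval, a literal cuts at most two intervals per level. Each guard has two literals, which gives the last bound. ∎

### 3.2 Hoare Triples and Relational Properties

Let $S$ be the length of a command, including its annotations and the callee's contract at each call. A variable counts as one symbol.

**Corollary 1.** *For every command $c$ of $\mathcal L$, the formula $\mathcal T_a[\![c]\!](\sigma)$ has an equivalent of length $O(S\log S)$ that quantifies only over states at program points.*

*Proof.* Use $\forall\bar\tau,\sigma'.\,\Phi(s_c)\theta$, and treat the instances of $\mathcal T_a$ inside the loop formulas $\Lambda$ recursively. Equivalence follows from Lemma 2 and Theorem 1. The body of a loop occurs in its obligation but not in its effect, and obligations are never copied. Hence the logarithmic factors of nested loops do not multiply. Each guard and effect is written $O(\log S)$ times in the balanced condition of its own nesting level. It is written $O(1)$ more times in the instance of $\mathcal T_c$ for the innermost enclosing loop. ∎

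By Lemma 1(b), an assertion or precondition can also be dropped from its own effect. For a loop-free command, it is then written exactly once.

The auxiliary condition for a relational property is a conjunction of instances of $\mathcal T_a$, one per command. Corollary 1 replaces each instance by an equivalent formula, for any contract environment. The soundness theorems for Hoare triples and relational properties [3, Ths. 3 and 4] are therefore unaffected by the replacement.

## 4 Lower Bound for Deterministic Programs

### 4.1 The Function of the Nested Calls

Let $e_m$ be the skeleton of the command $c_m$ of Example 1. It has $n=2m+1$ steps. Fix to 1 the atoms of $c_0$ and of all else-branches. For each *position* $x\in\{1,\dots,m\}$, three atoms remain: the guard $g_x$, and the obligation $p_x$ and effect $q_x$ of $\mathbf{call}(y_x)$.

Consider a machine with states *ok*, *stop* and *fail*. It starts in *ok* and reads positions in increasing order. At position $x$ it does two things:

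1. If $g_x=0$, it moves to *ok*.
2. If it is now in *ok*, it moves to *fail* when $p_x=0$, and to *stop* when $p_x=1$ and $q_x=0$.

By induction on $x$, the state after position $x$ is *fail* if $V(e_x)$ is false, *ok* if $V(e_x)$ and $N(e_x)$ are true, and *stop* otherwise. For a set $Y$ of positions, let $f_Y$ be 1 iff the machine ends in *fail* when it reads only the positions of $Y$. Thus $W(e_m)=f_{\{1,\dots,m\}}$.

To *drop* a position is to set its three atoms to 1. Dropping positions turns $f_Y$ into the function of the remaining set. We can also hide a false obligation on either side of the remaining set.

**Lemma 4.** *Let $Y'\subseteq Y$ and $i,j\in Y\setminus Y'$. Set the atoms of $Y\setminus Y'$ to 1, except as follows:*

- *either $i<j<\min Y'$, and we set $p_i=g_j=0$;*
- *or $\max Y'<j<i$, and we set $q_j=p_i=0$.*

*In both cases $f_Y$ becomes $f_{Y'}$.*

*Proof.* In the first case, position $j$ returns the machine to *ok* before it reads $Y'$. In the second, position $j$ turns *ok* into *stop* and preserves the other states, so position $i$ has no influence. ∎

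### 4.2 Restricting a Formula

A *leaf of $x$* is a leaf carrying $g_x$, $p_x$ or $q_x$, negated or not. The idea is to use a hidden false obligation to make an $\lor$-gate constantly true, which disables one occurrence of every remaining obligation. This can fail when the remaining positions have leaves under both operands of the gate, but there are few such gates.

**Lemma 5.** *Let $d,k\ge1$, and let $F$ be a De Morgan formula for $f_Z$. Assume that each $x\in Z$ has at most $d$ leaves, of which at most $k$ carry $p_x$. Then*

$$|Z|<4^d(32d)^{k+1}.$$

*Proof.* Suppose not. The tree $F$ stays fixed throughout. We maintain a set $Y\subseteq Z$, an assignment $\rho$ to the atoms of $Z\setminus Y$, and a set $M$ of *marked* gates. A leaf is *dead* if some gate above it computes a constant function under $\rho$. A dead leaf remains dead when $\rho$ is extended.

After $t$ rounds, the following will hold:

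1. Under $\rho$, the formula $F$ computes $f_Y$.
2. Every $x\in Y$ has a leaf in both operands of every marked gate.
3. Every $x\in Y$ has at least $t$ dead leaves carrying $p_x$.
4. $|Y|\ge4^{d-|M|}(32d)^{k+1-t}$.

Initially $Y=Z$ and $M=\emptyset$. Dropping positions preserves (1)–(3). A tree with at most $d$ leaves has at most $d-1$ branching nodes, so (2) gives $|M|\le d-1$ whenever $Y$ is nonempty. For $t=k+1$, properties (3) and (4) contradict the assumption on $F$. It remains to perform a round when $t\le k$.

*Choosing leaves.* Let $\alpha$ extend $\rho$ by setting all atoms of $Y$ to 1. For $x\in Y$, let $\alpha_x$ differ from $\alpha$ only by $p_x=0$. Then $F(\alpha)=0$ and $F(\alpha_x)=1$.

At each $\land$-gate that is 0 under $\alpha$, select one operand that is 0 under $\alpha$. For each $x\in Y$, walk down from the root. At an $\land$-gate take the selected operand, and at an $\lor$-gate take an operand that is 1 under $\alpha_x$. Every node on this walk is 0 under $\alpha$ and 1 under $\alpha_x$. The walk therefore ends at a leaf $\omega_x$ labelled $\neg p_x$, and this leaf is not dead. Two walks can part only at an $\lor$-gate.

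Classify the walks by the last marked gate they meet and the operand they take there, with one extra class for those that meet none. There are at most $2|M|+1\le2d$ classes. Keep a largest class and drop the other positions. Dropping changes neither $\alpha$ nor the assignments $\alpha_x$ of the remaining positions. We now have

$$\text{no two walks of }Y\text{ part at a marked gate, and}\quad |Y|\ge16\cdot4^{d-|M|}(32d)^{k-t}.\tag{$*$}$$

*Examining a gate.* Let $v$ be the highest gate at which two walks of $Y$ part. All walks of $Y$ pass through $v$, which is an unmarked $\lor$-gate. Let $v_0$ be an operand taken by at least half of the walks, and let $Y_0$ be the set of their positions. Let $v_1$ be the other operand, and choose $i\in Y$ whose walk enters $v_1$.

*Case 1: at least half of the positions of $Y_0$ have a leaf in $v_1$.* Keep these positions, drop the others, and mark $v$. Property (2) holds for $v$, since each remaining $\omega_x$ lies in $v_0$. At least a quarter of $Y$ remains, and all remaining walks take the same operand of $v$. So $(*)$ is preserved, and we examine a gate again. This case occurs at most $d-1$ times.

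*Case 2: otherwise.* At least $|Y|/4$ positions of $Y_0$ have no leaf in $v_1$, and $i$ is not one of them. At least half of them lie on the same side of $i$. Call the set of those $Y_1$, let $j$ be its element closest to $i$, and put $Y'=Y_1\setminus\{j\}$. Since $|Y|\ge16$,

$$|Y'|\ge|Y|/8-1\ge|Y|/16.$$

Extend $\rho$ to $Y\setminus Y'$ as in Lemma 4, so that $F$ computes $f_{Y'}$. Every completion of the new assignment agrees with $\alpha_i$ outside the positions of $Y_1$, and these positions have no leaf in $v_1$. Hence $v_1$ is constantly 1, and so is $v$. For every $x\in Y'$, the leaf $\omega_x$ is now dead, although it was not dead at the start of the round. Thus $Y'$ satisfies (1)–(4) for $t+1$. ∎

**Theorem 2 (Lower bound).** *Let $n=2m+1$ be the number of steps of $e_m$.*

*(a) Every condition for $e_m$ has size $\Omega(n\log n/\log\log n)$.*

*(b) If each obligation occurs at most $\log n/(2\log\log n)$ times, the size is $\Omega(n\log n)$.*

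*Proof.* Take a condition of size $T$, and put $d=\lceil2T/m\rceil$. At least $m/2$ positions have at most $d$ leaves. Drop the others. If $d\ge\log n$, both claims hold. Otherwise, for any bound $k$ on the occurrences of the remaining obligations, Lemma 5 gives

$$\log(m/2)<2d+(k+1)(5+\log\log n).$$

Taking $k=d$ yields $d\ge(1-o(1))\log n/\log\log n$. Under the assumption of (b), it yields $d\ge(1/4-o(1))\log n$. Finally, $T\ge(d-1)m/2$. ∎

By Lemma 3, the same bounds hold for every sentence of the form described there that replaces $\forall\sigma.\,\mathcal T_a[\![c_m]\!](\sigma)$. In particular, Theorem 1 is optimal up to a constant factor among conditions that state each obligation a bounded number of times.

## 5 Programs with Demonic Choice

The proof of Theorem 1 uses the fact that there is only one run. We now allow $\Box$, as in the guarded commands of [8, 14].

### 5.1 Stating Each Obligation Once

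The formula $V(s)$ contains each obligation once. Among such conditions, its quadratic size is optimal.

**Theorem 3 (Quadratic lower bound).** *For every $m\ge1$, there is a skeleton with $2m+1$ steps for which every condition containing each obligation at most once has size at least $m(m-1)/2$.*

*Proof.* Let $u_0=[1,0]$ and $u_i=(u_{i-1}\,\Box\,[1,a_i]);[p_i,1]$. Writing $z_i$ for $\neg p_i$, we have

$$W(u_m)=\bigvee_{i=1}^m\big((a_1\lor\dots\lor a_i)\land z_i\big).\tag{1}$$

Let $F$ be a De Morgan formula for (1) with one leaf for each $z_i$. This leaf is positive in $z_i$, since (1) is increasing in $z_i$ and depends on it. Let $\pi_i$ be the path from this leaf to the root.

For $A\subseteq\{1,\dots,m\}$, let $\alpha_A$ set the $a_j$ with $j\in A$ to 1, and all other $a_j$ and all $z_j$ to 0. If $A$ contains an index at most $i$, then raising $z_i$ changes $F$ from 0 to 1. In that case, under $\alpha_A$, all nodes of $\pi_i$ are 0 and all side operands of its $\land$-gates are 1.

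Taking $A=\{1\}$ shows that two paths cannot join at an $\land$-gate. The side operands of $\land$-gates on these paths are thus maximal subformulas without any $z_j$. Any two of them are equal or disjoint.

Let $i<m$. Raising $z_i$ at $\alpha_{\{i+1\}}$ leaves $F$ false. So some side operand $B_i$ of an $\land$-gate of $\pi_i$ is 0 under $\alpha_{\{i+1\}}$. It is 1 under $\alpha_{\{j,i+1\}}$ for every $j\le i$, so it contains $a_1,\dots,a_i$. For $i<i'<m$, the operand $B_{i'}$ is 1 under $\alpha_{\{i+1\}}$, so it differs from $B_i$. The size is therefore at least $1+\dots+(m-1)$. ∎

### 5.2 An Upper Bound with Repeated Obligations

A *cluster* is a subterm $t$, possibly with a proper subterm $u$ designated as its *hole*. The steps of the cluster are those of $t$ outside $u$.

**Lemma 6.** *Let $\beta\ge1$ be an integer, and let $s$ have $n>\beta$ steps and no conditionals. Its steps can be partitioned into at most $3n/\beta$ clusters, each with at most $2\beta$ steps when a hole is counted as one step.*

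*Proof.* Call a subterm *large* if it has more than $\beta$ steps. The minimal large subterms are disjoint, so there are fewer than $n/\beta$ of them. Each has at most $2\beta$ steps, and we make it a cluster.

The large subterms with exactly one large operand form fewer than $2n/\beta$ maximal downward paths. Every remaining step lies in a small operand along one of these paths. Cut each path into pieces from the top, ending a piece as soon as its small operands contain at least $\beta$ steps. A piece has at most $2\beta-1$ steps. It is a cluster whose hole is the large operand of its last node.

All clusters have at least $\beta$ steps, except possibly the last one on each path. Their number is thus at most $n/\beta+2n/\beta$. ∎

**Theorem 4 (Upper bound with choice).** *Every skeleton with $n\ge2$ steps has a condition of size $O\big(n\,2^{\sqrt{2\log n}}\sqrt{\log n}\big)$ that uses effects only as hypotheses.*

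*Proof.* Replace each conditional by $([1,g];s_0)\,\Box\,([1,\neg g];s_1)$. This preserves $N$ and $V$, and at most triples the number of steps. We may thus assume that there are no conditionals. Then $N(t)$ is monotone and contains each effect of $t$ once.

For a subterm $t$, let $R(t)$ be the conjunction of the formulas $N(s_0)$ over all subterms $s_0;s_1$ such that $t$ lies in $s_1$. It holds iff some run enters $t$. It contains each effect at most once, and none from $t$.

We build a formula for $W(s)$ as a disjunction over clusters. A cluster $t$ without a hole contributes $R(t)\land W(t)$. For a cluster with hole $u$, define two skeletons:

- $t^0$ is $t$ with $u$ replaced by $[1,0]$.
- $t^+$ is the part of $t$ executed after $u$. It is the sequence, from the innermost outwards, of the operands $s_1$ of those subterms $s_0;s_1$ of $t$ for which $u$ lies in $s_0$. If there are none, it is $[1,1]$.

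A run that reaches a step of the cluster has either avoided $u$ or traversed it. So the cluster contains a reached step with a false obligation iff

$$\big(R(t)\land W(t^0)\big)\ \lor\ \big(R(u)\land N(u)\land W(t^+)\big).\tag{2}$$

We expand each $W$ recursively. Effects occur only positively in the resulting formula, so its negation uses them only as hypotheses.

Put $\ell_h=2^{1+h(h+1)/2}$. We claim that for skeletons with at most $\ell_h$ steps, each atom needs at most $(12h+1)2^h$ occurrences. For $h=0$, use $\neg V(s)$. For $h\ge1$ and more than $\ell_{h-1}$ steps, apply Lemma 6 with $\beta=\ell_{h-1}/2$. There are at most $6\cdot2^h$ clusters, and every recursive call has at most $\ell_{h-1}$ steps. An atom belongs to one cluster, so it enters at most two recursive calls. Outside these calls, it occurs at most twice per cluster. Its number of occurrences is at most

$$2\,(12(h-1)+1)\,2^{h-1}+12\cdot2^h=(12h+1)2^h.$$

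Taking $h=\lceil\sqrt{2\log n}\rceil$ finishes the proof. ∎

### 5.3 A Lower Bound with the Same Exponent

Formula (2) doubles the number of copies at each level of the recursion. The next lemma shows that a monotone formula can avoid such a doubling only by repeating another variable many times.

**Lemma 7 (Doubling).** *Let $G$ be a nonconstant monotone function whose monotone formulas all have size at least $L$. Let $X_1,\dots,X_m$ be disjoint lists of variables, and let $F$ be a monotone formula for*

$$\bigvee_{i=1}^m\big((a\lor b_1\lor\dots\lor b_i)\land G(X_i)\big).$$

*If $a$ occurs $r$ times in $F$, then for all but at most $4r$ indices $i$, the variables of $X_i$ have at least $2L$ occurrences in total.*

*Proof.* The function depends on $a$, so $r\ge1$. Exactly $r-1$ gates have $a$ in both operands. The gates with $a$ in exactly one operand form at most $2r-1$ maximal downward paths, which we call *chains*. At each gate of a chain, the side operand is the one without $a$. Every leaf not labelled $a$ lies in exactly one such side operand.

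Once the variables other than $a$ are assigned, a chain computes a function of the value fed in at its bottom. This function is the constant 0, the identity, or the constant 1. In this order, it increases with the assignment.

For $0\le i\le m$, let $\eta_i$ set the variables of $X_1,\dots,X_i$ to 1, and all other variables except $a$ to 0. Along $\eta_0\le\dots\le\eta_m$, each chain changes its function at most twice. So for all but at most $4r$ indices $i$, every chain computes the same function under $\eta_{i-1}$ and $\eta_i$.

Fix such an $i$, and consider two restrictions that leave only $X_i$ free:

- $\rho^-$ sets $a$ to 1 and everything else to 0.
- $\rho^+$ sets $b_i$ and $X_1,\dots,X_{i-1}$ to 1, and everything else, including $a$, to 0.

Under either restriction, $F$ computes $G(X_i)$. Apart from the value of $a$, every completion of $\rho^-$ is at most $\eta_i$, and every completion of $\rho^+$ is at least $\eta_{i-1}$.

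Consider the function of a chain under $\eta_{i-1}$ and $\eta_i$.

- If it is 0, the top gate of the chain is constantly 0 under $\rho^-$.
- If it is 1, the top gate is constantly 1 under $\rho^+$.
- If it is the identity, then under both $\eta_{i-1}$ and $\eta_i$ the side operands of its $\lor$-gates are 0 and those of its $\land$-gates are 1. The former are then constantly 0 under $\rho^-$, and the latter constantly 1 under $\rho^+$.

In each of the two restricted formulas, replace these constant subformulas by their values. Every side operand disappears from at least one of them. We obtain two monotone formulas for $G(X_i)$ that use disjoint sets of $X_i$-leaves of $F$, and each uses at least $L$. ∎

**Theorem 5 (Lower bound with choice).** *For every sufficiently large $n$, there is a skeleton with $n$ steps for which every condition that uses effects only as hypotheses has size $\Omega\big(n\,2^{\sqrt{2\log n}}/\sqrt{\log n}\big)$.*

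*Proof.* Put $P_h=2^{h(h+1)/2}$ and $L_h=2^hP_h$. We define skeletons $s_h$ whose obligations are all constants. Let $s_0=[1,z];[0,1]$, so that $W(s_0)=z$. For $h\ge1$, put $m=2^h$ and $w=8L_{h-1}=4P_h$. Take copies $t_1,\dots,t_m$ of $s_{h-1}$ on disjoint atoms, and define

$$u_0=[1,a_1]\,\Box\cdots\Box\,[1,a_w],\qquad u_i=(u_{i-1}\,\Box\,[1,b_i]);(t_i\,\Box\,[1,1]),\qquad s_h=u_m.$$

Since $N(t_i\,\Box\,[1,1])$ is always true,

$$W(s_h)=\bigvee_{i=1}^m\big((a_1\lor\dots\lor a_w\lor b_1\lor\dots\lor b_i)\land W(t_i)\big).$$

All variables are effects. A condition that uses them only as hypotheses therefore gives a monotone formula for $W(s_h)$.

We show by induction that every such formula has size at least $L_h$. This is clear for $h=0$. For $h\ge1$, choose a variable $a_j$ with the smallest number $r$ of occurrences among $a_1,\dots,a_w$. These variables contribute at least $wr$ leaves. Set the others to 0 and apply Lemma 7. The size is at least

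$$wr+2L_{h-1}(m-4r)=2mL_{h-1}=L_h.$$

The number $n_h$ of steps of $s_h$ satisfies $n_0=2$ and $n_h=4P_h+2^h(n_{h-1}+2)$. Hence

$$\frac{n_h}{P_h}=4+\frac{n_{h-1}}{P_{h-1}}+\frac{2}{P_{h-1}}.$$

As $\sum_{j\ge0}2/P_j<4$, we get $n_h\le(4h+6)P_h$.

Given a large $n$, let $h=\lfloor\sqrt{2\log n}\rfloor-2$. Then $n_h\le2^{(h+2)^2/2}\le n$. Combine $\lfloor n/n_h\rfloor$ disjoint copies of $s_h$ by $\Box$, and add alternatives $[1,1]$ until there are $n$ steps. Setting the variables of all other copies to 0 shows that each copy needs $L_h$ leaves. The total is at least

$$\Big\lfloor\frac{n}{n_h}\Big\rfloor L_h\ \ge\ \frac n2\cdot\frac{2^h}{4h+6},$$

which is the stated bound. ∎

## 6 Related Work

*Compact Verification Conditions.* Flanagan and Saxe [8] obtain conditions of at most quadratic size by separating normal termination from failure. Our formulas $N$ and $V$ follow their construction, which Leino [14] explains in terms of weakest preconditions. Barnett and Leino [1] reach linear size, even for unstructured programs, with one auxiliary variable per block. Our lower bounds do not apply to that encoding. They measure what its variables save. Blatter et al. first based relational verification on a naive VCGen [4], and then on the optimized one studied here [3]. We know of no earlier subquadratic bound without names or sharing, and of no earlier superlinear lower bound for deterministic conditionals.

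*Formula Size.* Krichevskii [13] and Hansel [10] showed that testing whether at least two of $m$ variables are true requires De Morgan formulas of size $\Omega(m\log m)$. Substituting $a_{i+1}$ for $z_i$, and 0 for $z_m$, in (1) gives this function. Their result thus implies an $\Omega(n\log n)$ bound for arbitrary conditions in the presence of demonic choice. Function (1) also describes a chain graph, and repeated variables in monotone formulas for such graphs were studied by Golumbic, Peled and Rotics [9].

Simplifying a formula by fixing variables goes back to Subbotovskaya [16]. The proof of Lemma 5 is in the tradition of Hodes and Specker [11] and Pudlák [15], who pass to a subset of variables on which a small formula behaves simply. In our proof the discarded positions receive nonneutral values, through Lemma 4.

The placement of guards in Definition 3 follows the segment tree [2]. Cutting a tree into clusters is standard in formula restructuring [5, 6, 7]. Letting the number of pieces grow with the level produces the same factor $2^{\sqrt{2\log n}}$ in Knuth's analysis of Toom–Cook multiplication [12].

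## 7 Conclusion

We have bounded the size of verification conditions written with $\land,\lor,\Rightarrow,\neg$, without sharing or auxiliary variables. For the language of [3], the quadratic generator can be replaced by an equivalent one of size $O(n\log n)$, and linear size is impossible. With demonic choice, quadratic size is necessary if each obligation is stated once. When obligations may be repeated and effects are used only as hypotheses, the optimal size is $n\,2^{\sqrt{2\log n}+O(\log\log n)}$.

Two questions remain open. For deterministic programs, our bounds differ by a factor $\log\log n$, and a condition that improves asymptotically on Theorem 1 for the nested calls would have to repeat some obligation $\Omega(\log n/\log\log n)$ times. For demonic choice, we do not know whether Theorem 5 survives when effects may occur in both polarities. The proofs given here have not been mechanized, and adding the balanced generator to the Coq development of [3] would be a natural next step.
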